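\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rb}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{On optimal bases and Bayesian homogenization:\\ a short proof by adding one observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which $n$ linear observations say the most about the solution of a discretized linear PDE? Suppose that the Green's matrix is invertible with distinct singular values, the norms are Euclidean, the source is standard Gaussian, and the observations are exact. Chen, Ding, Li, and Wright showed that the test vectors minimizing the trace of the posterior covariance span the same space as the first $n$ left singular vectors, and that this space attains the Kolmogorov $n$-width. We give a shorter, self-contained proof. It rests on one vector, found by solving $n$ homogeneous equations in $n+1$ unknowns. This vector gives the lower bound for the $n$-width. Used as an additional observation, it also lowers the posterior trace by at least the square of that width. A downward induction then gives the minimum and the uniqueness of the optimal test space together.
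\end{abstract}

\section{Introduction}

Why should the space that best approximates the solutions of a PDE also be the best space to test them against?

The quality of an approximation space is classically measured by its worst error over all sources of unit norm. The smallest such error for a space of dimension $n$ is the Kolmogorov $n$-width~\cite{Ko36}. For a matrix acting between Euclidean spaces, it is the $(n+1)$-st singular value~\cite{Pi85}.

Bayesian homogenization~\cite{Ow15} measures quality differently. The source is taken to be Gaussian, the solution is tested against $n$ vectors, and the variance left after conditioning records what the tests have missed. Chen, Ding, Li, and Wright~\cite[Theorem~2.4]{CDLW23} connected the two criteria for an invertible Green's matrix with distinct singular values, Euclidean norms, a standard Gaussian source, and exact observations. They proved that the leading left singular vectors minimize the total remaining variance, and that every minimizer has the same span. This variance problem has a longer history as an optimality property of principal components~\cite{Ra64,Da65} and in the theory of optimal information~\cite{MiWa79,TWW88}.

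The proof in~\cite{CDLW23} treats the variance problem separately from the width. It changes variables so that the objective involves an orthogonal projector, factors the projector, and solves a linear program for its diagonal entries. It then recovers the projector from its diagonal and undoes the change of variables. Alternatively, after the same change of variables, one may quote Fan's principle~\cite{Fa49}: for symmetric $A$, the maximum of $\Tr(R^\top AR)$ over matrices $R$ with $n$ orthonormal columns is the sum of the $n$ largest eigenvalues of $A$. This moves the work into the proof of that principle and of its equality case. The principle can be proved by eigenvalue interlacing~\cite[Section~11]{GMPR26} or by choosing an adapted orthonormal basis of the competing subspace~\cite[Theorem~3.1]{BHK20}.

This leaves two questions.
\begin{itemize}
\item \emph{Can a single argument settle both optimization problems?}
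\item \emph{Can it work with the test vectors as they are given?}
\end{itemize}
In the setting above, the answer to both is yes. The vector that shows an $n$-dimensional space cannot beat the $n$-width is also a good $(n+1)$-st observation. We append it and repeat until nothing is left to observe. The given test vectors are never transformed or orthonormalized, and no projector, linear program, or trace inequality is used. Beyond the singular value decomposition (SVD), we only need to solve an underdetermined homogeneous system and to invert a block diagonal matrix.

The theorem is not new, and the individual ingredients are classical. The dimension count is the one behind the Courant--Fischer theorem and the standard lower bound for widths~\cite{HoJo13,Pi85}. Rao~\cite{Ra64} used the fact that uncorrelated observations contribute additively to the explained variance. The closest arguments we know are the induction in~\cite[Theorem~3.1]{BHK20}, which removes vectors from an orthonormal basis where we append them, and the familiar derivation of the Frobenius-norm Eckart--Young theorem from Weyl's inequalities, which also collects the trailing singular values one at a time. Our contribution is to run the induction directly on the posterior covariance, with the vector that the $n$-width already supplies. The reduction to an orthogonal problem then disappears, and uniqueness comes out of the same induction.

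Section~\ref{sec:two} sets up the two problems and contains the whole proof. Section~\ref{sec:ext} adds repeated singular values and weighted norms.

\section{Two notions of optimality}\label{sec:two}

Consider a discretized linear PDE $Lu=f$, where $L\in\Rb^{N\times N}$ is invertible, and let $G=L^{-1}$ be its Green's matrix. Fix an SVD
\[
G\hat v_i=\lambda_i\hat u_i,\qquad G^\top\hat u_i=\lambda_i\hat v_i,\qquad i=1,\dots,N,
\]
with orthonormal bases $\{\hat u_i\}$ and $\{\hat v_i\}$. Throughout this section we work under the hypotheses of~\cite[Theorem~2.4]{CDLW23}.

\begin{assumption}\label{ass}
The source and solution spaces carry the Euclidean norm, and $\lambda_1>\dots>\lambda_N>0$.
\end{assumption}

We take $1\le n\le N$, put $\lambda_{N+1}=0$, and write
\[
\hat U_n=[\hat u_1,\dots,\hat u_n],\qquad \hat V_n=[\hat v_1,\dots,\hat v_n],\qquad \Lambda_n=\diag(\lambda_1,\dots,\lambda_n).
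\]
The span of a matrix means the span of its columns. The matrix $C=GG^\top$ is positive definite and satisfies $C\hat u_i=\lambda_i^2\hat u_i$.

\subsection{Kolmogorov $n$-width}

The $n$-width of $G$ is
\begin{equation}\label{eq:width}
\mathcal K_n(G)=\min_{V\in\Rb^{N\times n}}\ \max_{f\ne0}\ \min_{c\in\Rb^n}\frac{\|Gf-GVc\|}{\|f\|}.
\end{equation}
The following lemma supplies the lower bound for this problem and for the Bayesian one.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass} hold and let $n<N$. For every $M\in\Rb^{N\times n}$ there is a vector $m$ with
\begin{equation}\label{eq:m}
M^\top Cm=0,\qquad m^\top Cm=1,\qquad \|Cm\|\ge\lambda_{n+1},
\end{equation}
such that equality in the last relation forces $m$ to be a multiple of $\hat u_{n+1}$.
\end{lemma}

\begin{proof}
For $m=\sum_{j=1}^{n+1}a_j\hat u_j$, the condition $M^\top Cm=0$ consists of $n$ homogeneous equations in $n+1$ unknowns. Take a nonzero solution, scaled so that $m^\top Cm=\sum_j\lambda_j^2a_j^2=1$. Then
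\begin{equation}\label{eq:gap}
\|Cm\|^2-\lambda_{n+1}^2=\sum_{j=1}^{n}(\lambda_j^2-\lambda_{n+1}^2)\,\lambda_j^2a_j^2\ge0,
\end{equation}
with equality only if $a_1=\dots=a_n=0$.
\end{proof}

\begin{theorem}\label{thm:width}
Under Assumption~\ref{ass}, $\mathcal K_n(G)=\lambda_{n+1}$, and $V=\hat V_n$ attains the minimum in~\eqref{eq:width}.
\end{theorem}

\begin{proof}
With $V=\hat V_n$ and $c_i=\langle f,\hat v_i\rangle$, the squared error is $\sum_{j>n}\lambda_j^2\langle f,\hat v_j\rangle^2\le\lambda_{n+1}^2\|f\|^2$. This settles $n=N$. For $n<N$ and any $V$, apply Lemma~\ref{lem} to $M=GV$. The source $f=G^\top m$ has norm one, and its solution $Gf=Cm$ is orthogonal to $\Span(GV)$. The error for this source is therefore $\|Cm\|\ge\lambda_{n+1}$.
\end{proof}

\subsection{The Bayesian perspective}

Let $f$ be a standard Gaussian vector, so that $u=Gf$ has covariance $C$. Given test vectors forming a matrix $M\in\Rb^{N\times n}$ of rank $n$, we observe $\Psi=M^\top u$ without noise. The conditional law of $u$ is Gaussian with mean $W\Psi$ and covariance $\Sigma(M)$, where
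\begin{equation}\label{eq:post}
\Theta=M^\top CM,\qquad W=[w_1,\dots,w_n]=CM\Theta^{-1},\qquad \Sigma(M)=C-CM\Theta^{-1}M^\top C.
\end{equation}
Optimal test vectors are the solutions of
\begin{equation}\label{eq:bayes}
\min\bigl\{\Tr\Sigma(M):\ M\in\Rb^{N\times n},\ \rank M=n\bigr\}.
\end{equation}

\subsection{Connection}

We can now prove~\cite[Theorem~2.4]{CDLW23}, together with the value of the minimum.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, problems~\eqref{eq:width} and~\eqref{eq:bayes} are related as follows.
\begin{itemize}
\item The matrix $M=\hat U_n$ solves~\eqref{eq:bayes}, and the minimum is $\sum_{j>n}\lambda_j^2=\sum_{k=n}^{N}\mathcal K_k(G)^2$. For this choice,
\[
w_i=\hat u_i,\qquad \Psi_i=\lambda_i\langle f,\hat v_i\rangle,\qquad i=1,\dots,n.
\]
\item Every solution $\hat M$ of~\eqref{eq:bayes} satisfies $\Span(\hat M)=\Span(\hat U_n)$. This is the space $\Span(G\hat V_n)$, which attains the $n$-width.
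\end{itemize}
\end{theorem}

\begin{proof}
We show, by downward induction on $n$, that every $M\in\Rb^{N\times n}$ of rank $n$ satisfies
\begin{equation}\label{eq:claim}
\Tr\Sigma(M)\ge\sum_{j>n}\lambda_j^2,\qquad\text{with equality only if }\Span(M)=\Span(\hat U_n).
\end{equation}
If $n=N$, then $M$ is invertible and $\Sigma(M)=0$, so~\eqref{eq:claim} holds.

If $n<N$, append the vector of Lemma~\ref{lem} to form $M_+=[M,m]$. By~\eqref{eq:m}, we have $M_+^\top CM_+=\diag(\Theta,1)$. Hence $M_+$ has rank $n+1$, and~\eqref{eq:post} gives $\Sigma(M_+)=\Sigma(M)-(Cm)(Cm)^\top$. Taking traces and using the induction hypothesis,
\begin{equation}\label{eq:step}
\Tr\Sigma(M)=\Tr\Sigma(M_+)+\|Cm\|^2\ge\sum_{j>n+1}\lambda_j^2+\lambda_{n+1}^2.
\end{equation}
If equality holds, then $\Span(M_+)=\Span(\hat U_{n+1})$ and $m$ is a nonzero multiple of $\hat u_{n+1}$. The relation $M^\top Cm=0$ then reads $M^\top\hat u_{n+1}=0$. The $n$ independent columns of $M$ thus lie in $\Span(\hat U_n)$, and~\eqref{eq:claim} follows.

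Finally, for $M=\hat U_n$ we have $CM=\hat U_n\Lambda_n^2$ and $\Theta=\Lambda_n^2$. So $W=\hat U_n$, and $\Sigma(M)=\sum_{j>n}\lambda_j^2\hat u_j\hat u_j^\top$ attains the bound. Also $\Psi_i=\hat u_i^\top Gf=\lambda_i\langle f,\hat v_i\rangle$. The statements about widths follow from Theorem~\ref{thm:width} and $G\hat V_n=\hat U_n\Lambda_n$.
\end{proof}

The proof shows why the two criteria agree. The same number $\|Cm\|^2$ is the squared error in approximating the solution $Cm$ from $\Span(M)$ and the variance removed by adding the test vector $m$ to $M$.

\begin{remark}
Since $\Sigma(MT)=\Sigma(M)$ for invertible $T$, every basis of $\Span(\hat U_n)$ solves~\eqref{eq:bayes}. A space attaining the $n$-width, however, need not solve~\eqref{eq:bayes}, because such spaces are generally not unique; see~\cite[Example~1]{FMSS21}. The equivalence of the two problems, here and in~\cite{CDLW23}, is meant in the sense of Theorem~\ref{thm:main}.
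\end{remark}

\section{Repeated singular values and weighted norms}\label{sec:ext}

The proof of Theorem~\ref{thm:main} is complete. We now show that the two parts of Assumption~\ref{ass} can be relaxed. Repeated singular values occur already for the standard discrete Laplacian on a square, and they affect only the equality case.

\begin{proposition}\label{prop}
Let the norms be Euclidean and let $\lambda_1\ge\dots\ge\lambda_N>0$. Then Theorem~\ref{thm:width} and the first assertion of Theorem~\ref{thm:main} hold. A matrix $M$ of rank $n$ solves~\eqref{eq:bayes} if and only if $\Span(M)$ has an orthonormal basis of eigenvectors of $C$ with eigenvalues $\lambda_1^2,\dots,\lambda_n^2$. In particular, if $\lambda_n>\lambda_{n+1}$, the only optimal test space is $\Span(\hat U_n)$.
\end{proposition}

\begin{proof}
The inequalities and the computation for $\hat U_n$ in Section~\ref{sec:two} did not use distinctness. That computation applies to any orthonormal eigenvectors with eigenvalues $\lambda_1^2,\dots,\lambda_n^2$, which proves sufficiency.

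For necessity we use the same induction, the case $n=N$ being clear. Suppose that equality holds in~\eqref{eq:step}. By the induction hypothesis, $\Span(M_+)$ is invariant under $C$, with eigenvalues $\lambda_1^2,\dots,\lambda_{n+1}^2$. By~\eqref{eq:gap}, $a_j=0$ whenever $\lambda_j>\lambda_{n+1}$, so $Cm=\lambda_{n+1}^2m$ and $M^\top m=0$. Thus $\Span(M)$ is the orthogonal complement of the eigenvector $m$ in $\Span(M_+)$. As $C$ is symmetric, this complement is invariant and carries the remaining eigenvalues $\lambda_1^2,\dots,\lambda_n^2$.
\end{proof}

\begin{remark}
Let sources and solutions carry inner products given by symmetric positive definite matrices $\Pi_X$ and $\Pi_Y$. Take $f$ to be centered Gaussian with covariance $\Pi_X^{-1}$, observe $M^\top\Pi_Yu$, and minimize $\Tr(\Pi_Y\Sigma)$, where $\Sigma$ is the posterior covariance of $u$. The substitutions
\[
\tilde f=\Pi_X^{1/2}f,\qquad \tilde u=\Pi_Y^{1/2}u,\qquad \tilde M=\Pi_Y^{1/2}M
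\]
turn this problem and the weighted $n$-width problem into~\eqref{eq:bayes} and~\eqref{eq:width} for the matrix $\Pi_Y^{1/2}G\Pi_X^{-1/2}$. Proposition~\ref{prop} therefore applies, with the SVD of $G$ taken in the weighted inner products.
\end{remark}

\end{document}
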